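# Off-Policy Evaluation in Reversible POMDPs: The Minimax Exponent under Distributional Overlap of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Wager (2023) showed that off-policy evaluation in a partially observed Markov decision process (POMDP) with mixing time $t_0$ and policy overlap $\zeta$ has minimax mean-squared error $T^{-2/(t_0\zeta+2)}$. They asked whether this rate persists under distributional overlap. We show that it does, even when overlap holds in both directions. If the target policy induces a reversible chain, however, overlap does help, and we determine by how much. When the ratio of the behavior to the target stationary distribution is bounded in $L^p$, the minimax error is $T^{-\omega_p}$ up to logarithmic factors, where $\omega_p$ is a harmonic measure in an explicit planar domain. This exponent equals that of Hu and Wager at $p=1$, increases strictly until $p=2$, and is constant afterwards. For $1\le p\le2$ and fixed $\zeta$, accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(t_0^{\gamma})}$ observations, where $\gamma=\pi/\{2\pi-2\arcsin(2/p-1)\}$ decreases from $1$ to $1/2$. The ratio that matters is the reciprocal of the one usually assumed bounded; bounding the usual ratio does not change the exponent.

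## 1 Introduction

Sequentially randomized experiments are often run to predict what a treatment rule would achieve if it were left in place indefinitely. A mobile health trial sends prompts at random to learn how users would respond to steady prompting (Klasnja et al., 2015). A marketplace randomizes individual decisions to learn about the equilibrium under a new algorithm (Farias et al., 2022). In such settings, the effect of an action may be carried forward by unrecorded quantities, such as mood or latent demand.

Hu and Wager (2023) model this situation as a POMDP. They assume that the system mixes in time $t_0$, and that the target policy's action probabilities are at most $e^\zeta$ times those of the behavior policy. They prove that the long-run value of the target can be estimated from $T$ observations with mean-squared error of order

$$T^{-\beta},\qquad \beta=\frac{2}{t_0\zeta+2},$$

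and no better. Accuracy $\varepsilon$ thus costs $\varepsilon^{-(t_0\zeta+2)}$ observations. Because the mixing time appears in the exponent, it is important to know which further assumptions would reduce this cost.

The obvious candidate is distributional overlap, meaning a bound on the ratio $d^\pi/d^{\pi_0}$ of the target and behavior stationary distributions. This is the condition behind $1/T$ rates when the state is observed. The hard instances of Hu and Wager violate it, and in their Section 3.2 they ask whether equally hard instances can satisfy it.

In this paper, we answer that question and then determine what overlap is worth when the target dynamics are reversible. The table summarizes our findings. Its last three rows hold up to logarithmic factors, and its last column describes the exponent for fixed $\zeta$ and large $t_0$.

| Additional assumptions | Minimax error | Sample size for accuracy $\varepsilon$ |
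|---|---|---|
| None (Hu and Wager) | $T^{-\beta}$ | $\varepsilon^{-\Theta(t_0)}$ |
| $d^\pi/d^{\pi_0}$ and $d^{\pi_0}/d^\pi$ bounded | $T^{-\beta}$ | $\varepsilon^{-\Theta(t_0)}$ |
| Reversible, $d^\pi/d^{\pi_0}$ bounded | $T^{-\beta}$ | $\varepsilon^{-\Theta(t_0)}$ |
| Reversible, $d^{\pi_0}/d^\pi$ bounded in $L^p$, $1<p<2$ | $T^{-\omega_p}$ | $\varepsilon^{-\Theta(t_0^{\gamma_p})}$ |
| Reversible, $d^{\pi_0}/d^\pi$ bounded in $L^p$, $2\le p\le\infty$ | $T^{-\omega_2}$ | $\varepsilon^{-\Theta(\sqrt{t_0})}$ |

Every power of the mixing time between $1/2$ and $1$ occurs. For example, a moment of order $p=4/3$ gives $\gamma_p=3/5$.

### 1.1 Modeling Reversible Dynamics

We work with a single trajectory, and scale outcomes to have second moment at most one.

**Model 1** (POMDP with sequential ignorability). The state $S_t=(X_t,H_t)$ lies in a finite set of arbitrary size. Given the full past, the action $W_t$ is drawn from a known behavior policy $\pi_0(\cdot\mid X_t)$. The pair $(Y_t,S_{t+1})$ is then drawn from a law that depends only on $(S_t,W_t)$, with $\mathbb E[Y_t^2\mid S_t,W_t]\le1$. The trajectory is stationary, and we observe $(X_t,W_t,Y_t)$ for $t=1,\dots,T$.

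For a target policy $\pi(\cdot\mid X_t)$, let $P^\pi$ be the transition matrix of $S_t$ and $d^\pi$ its stationary distribution. Let $r(s)=\mathbb E_\pi[Y_t\mid S_t=s]$. The estimand is $V=\sum_s d^\pi(s)r(s)$. Throughout, $t_0,\zeta>0$ are fixed and

$$\rho=e^{-1/t_0},\qquad R=e^{\zeta/2}.$$

The first assumption below is that of Hu and Wager. The other two are the ones whose value we study.

**Assumption 1** (Mixing and policy overlap). We have $\pi(a\mid x)\le e^\zeta\pi_0(a\mid x)$ for all $a,x$. For $P\in\{P^\pi,P^{\pi_0}\}$ and all distributions $f,f'$, we have $\|fP-f'P\|_{\rm TV}\le\rho\|f-f'\|_{\rm TV}$.

**Assumption 2** (Reversibility). For all $s,s'$, we have $d^\pi(s)P^\pi(s,s')=d^\pi(s')P^\pi(s',s)$.

**Assumption 3** (Overlap of order $p$). For given $p\in[1,\infty]$ and $C>1$, we have $d^{\pi_0}\ll d^\pi$ and $\|d^{\pi_0}/d^\pi\|_{L^p(d^\pi)}\le C$.

At $p=1$, Assumption 3 asks only for absolute continuity. For $p>1$, it says that the experiment seldom visits states that would be very rare under the target policy.

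As an example, suppose a subject keeps their current state with a probability of at most $\rho$ that depends on the state and the action. Otherwise, they draw a new state from a fixed distribution. Every policy then induces a reversible chain with the required mixing, and Assumption 3 holds with $p=\infty$ and $C=(1-\rho)^{-2}$.

We write $\lesssim$ and $\gtrsim$ for inequalities that hold for all large $T$, with constants depending only on $(t_0,\zeta,p,C)$.

### 1.2 Related Work

The closest work is Hu and Wager (2023), whose estimators we use as building blocks. With observed states, Kallus and Uehara (2022) and Liao et al. (2022) obtain parametric rates when $d^\pi/d^{\pi_0}$ is bounded. Mehrabi and Wager (2024) replace boundedness by a tail condition and find a transition at square integrability. Our results are a partially observed counterpart to theirs, but with the reciprocal ratio and different rates.

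Another line of work obtains guarantees for POMDPs from conditions under which the observations reveal the hidden state (Uehara et al., 2023; Zhang and Jiang, 2024). Jajoo (2026) and Luo et al. (2026) prove finite-horizon lower bounds under such conditions when the behavior policy depends on history. We make no revealing assumption. To our knowledge, the effect of distributional overlap or reversibility on the exponent $\beta$ has not previously been determined.

Several of our tools are borrowed. Acceleration by Chebyshev and Faber polynomials is classical in numerical analysis (Golub and Varga, 1961; Eiermann et al., 1985), and Saldi (2024) applies Chebyshev filters to ergodic averages of reversible chains. Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020). Our use of convex duality and complex analysis to obtain a two-point lower bound follows Polyanskiy et al. (2017).

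The angle $\arcsin|2/p-1|$ comes from the $L^p$ theory of symmetric Markov semigroups, as does the two-point computation in Lemma 2.5 (Liskevich and Perelmuter, 1995; Carbonaro and Dragičević, 2017). Related corner exponents appear in Eskenazis and Ivanisvili (2020). Our main task is to show that this operator-theoretic obstruction is also a statistical one, which applies with bounded outcomes and to nonlinear estimators.

## 2 Off-Policy Evaluation via Extrapolated History Weighting

The partial-history importance-weighted estimator of Hu and Wager is

$$\widehat V_k=\frac1{T-k}\sum_{t=1}^{T-k}Y_{t+k}\prod_{s=t}^{t+k}\frac{\pi(W_s\mid X_s)}{\pi_0(W_s\mid X_s)}.$$

Its bias decays like $\rho^k$, while its standard deviation grows like $R^k/\sqrt T$. We combine all window lengths up to some $L$. For a real polynomial $f(z)=\sum_{k=0}^Lc_kz^k$ with $f(1)=1$, let

$$\widehat V(f)=\sum_{k=0}^Lc_k\widehat V_k .$$

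The variance of $\widehat V(f)$ depends on the size of $f$ on the circle $|z|=R$. Its bias depends on the size of $f$ on a set determined by $p$, which we now describe.

Let $\eta=\max\{2/p-1,0\}$. For $u\ge0$, define

$$E_u=\left\{\frac{\cosh(s+i\theta)}{\cosh u}:\ |s|\le\eta u,\ \theta\in\mathbb R\right\},\qquad \Lambda_p=\overline{\bigcup_{u\ge0}E_u}.\tag{1}$$

The set $E_u$ is a filled ellipse with semi-axes $\cosh(\eta u)/\cosh u$ and $\sinh(\eta u)/\cosh u$. Hence $\Lambda_1$ is the closed unit disk, and $\Lambda_p=[-1,1]$ for $p\ge2$. For intermediate $p$, it is a lens with corners at $\pm1$.

**Lemma 2.1.** The set $\Lambda_p$ is convex.

**Definition 1.** Let $U$ be the continuous function on $\{|z|\le R\}$ that equals $0$ on $\rho\Lambda_p$, equals $1$ on $|z|=R$, and is harmonic in between. We define $\omega_p=U(1)$.

**Theorem 2.2.** There are polynomials $f_T$ of degree $O(\log T)$, depending only on $(T,t_0,\zeta,p)$, such that under Model 1 and Assumptions 1–3,

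$$\mathbb E\big[(\widehat V(f_T)-V)^2\big]\lesssim T^{-\omega_p}(\log T)^{12}.$$

The next result describes the exponent.

**Proposition 2.3.** Let $\gamma_p=\pi/(2\pi-2\arcsin\eta)$.

(a) We have $\omega_1=\beta$. The map $p\mapsto\omega_p$ is strictly increasing on $[1,2]$ and constant on $[2,\infty]$.

(b) For every $p$,

$$\left(\frac{1-\rho}{R+\rho}\right)^{\gamma_p}\le\omega_p\le\frac4\pi\,\beta^{\gamma_p}.$$

In particular, $\omega_p\asymp t_0^{-\gamma_p}$ as $t_0\to\infty$ with $\zeta$ fixed.

(c) With $B=\zeta+2/t_0$,

$$\omega_2=\int_\zeta^B\frac{dx}{\sqrt{\cosh B-\cosh x}}\ \bigg/\int_0^B\frac{dx}{\sqrt{\cosh B-\cosh x}}.$$

**Remark 1.** The ratio $(\cosh B-\cosh x)/(B^2-x^2)$ increases in $x$. Comparing its values at $0$ and $B$ in part (c) gives

$$\sqrt{\frac{\tanh(B/2)}{B/2}}\ \le\ \frac{\omega_2}{(2/\pi)\arccos(1-\beta)}\ \le\ 1 .$$

For $t_0=10$ and $\zeta=\log2$, we get $0.42<\omega_2<0.44$, whereas $\beta\approx0.22$. The sample size falls from about $\varepsilon^{-8.9}$ to about $\varepsilon^{-4.7}$.

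### 2.1 Proof of Theorem 2.2

Since $L^p$ norms increase with $p$, we may assume $p\le2$. Write $P=P^\pi$, $d=d^\pi$ and $g=d^{\pi_0}/d$. Let $\langle x,y\rangle_d=\sum_sd(s)x(s)y(s)$. All lemmas are proved in the supplement. The first is a cruder form of the moment bounds of Hu and Wager.

**Lemma 2.4.** We have $\mathbb E[\widehat V_k]=\langle g,P^kr\rangle_d$ and

$$\operatorname{Var}[\widehat V_k]\le\frac{R^{2k+2}}{T-k}\left(2k+1+\frac4{1-\rho}\right).$$

Reversibility and overlap enter through the bias. Let $\Gamma_\delta=\{z:\operatorname{dist}(z,\rho\Lambda_p)=\delta\}$.

**Lemma 2.5.** If $0<\delta\le(1-\rho)/2$ and $f$ is a polynomial with $f(1)=1$, then

$$|\langle g,f(P)r\rangle_d-V|\le2C\delta^{-2}\max_{\Gamma_\delta}|f|.$$

It remains to find a polynomial that is small on $\Gamma_\delta$ and has moderate coefficients.

**Lemma 2.6.** Let $\delta=(\log T)^{-2}$ and $L=\lceil\zeta^{-1}\log T\rceil$. There is a real polynomial $f_T(z)=\sum_{k=0}^Lc_kz^k$ with $f_T(1)=1$ and

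$$\max_{\Gamma_\delta}|f_T|\lesssim\delta^{-1}T^{-\omega_p/2},\qquad \max_k|c_k|R^k\lesssim T^{(1-\omega_p)/2}.$$

By these lemmas, the bias of $\widehat V(f_T)$ is $\lesssim\delta^{-3}T^{-\omega_p/2}$. By the triangle inequality, its standard deviation is

$$\lesssim\sqrt{L/T}\,\sum_k|c_k|R^k\lesssim L^{3/2}T^{-\omega_p/2}.$$

Squaring and adding proves the theorem. ∎

## 3 Lower Bounds for Policy Evaluation in Reversible POMDPs

The estimator above uses only first moments of the outcomes, and makes no use of a bound on $d^\pi/d^{\pi_0}$. We now show that neither source of information can improve its exponent.

We take the policies used in the lower bound of Hu and Wager. There are no covariates, actions are binary, $\pi$ always treats, and $\pi_0$ treats with probability $q=e^{-\zeta}=R^{-2}$. Let $\mathcal I_p$ be the set of instances of Model 1 that satisfy Assumptions 1–3 together with:

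- **(C1)** $d^\pi\le C\,d^{\pi_0}$.
- **(C2)** Given the state and action paths, the outcomes $Y_t\in\{-1,1\}$ are independent, and the mean of $Y_t$ depends only on $H_t$.

Condition (C1) is the usual form of distributional overlap. Under (C2), the joint process of states and outcomes is reversible under $\pi$.

**Theorem 3.1.** For all $t_0,\zeta>0$, $p\in[1,\infty]$ and $C>1$,

$$\inf_{\widehat V}\sup_{I\in\mathcal I_p}\mathbb E^I\big[(\widehat V-V(I))^2\big]\gtrsim T^{-\omega_p}(\log T)^{-19}.$$

### 3.1 Proof of Theorem 3.1

We use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). If two instances have values $\Delta$ apart and data distributions within total variation $1/2$, then every estimator has mean-squared error at least $\Delta^2/16$ on one of them.

In both of our instances, the control action restarts the hidden chain. The second instance raises every mean outcome by $\Delta$, and tilts the restart distribution so as to hide the increase for about $\log T$ steps. Hiding it in the means is not enough, because the outcomes are autocorrelated and the increase could show in higher moments. We therefore build a chain that contains approximate copies of itself, and use them to cancel the change in the entire joint law.

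**Clocks.** The time spent in a copy is governed by a *clock*. This is a triple $(\mu,K,g)$ on a finite set $\mathcal C$, where:

- $\mu$ is a strictly positive probability distribution;
- $K$ is a substochastic matrix with $\mu(i)K(i,j)=\mu(j)K(j,i)$;
- $g$ is a real function with $\|g\|_{L^p(\mu)}\le1$.

The *profile* of the clock is the sequence of signed survival probabilities $s_k=\langle g,(\rho K)^k\mathbf 1\rangle_\mu$. The exponent $\omega_p$ determines how large a nearly constant profile can be.

**Lemma 3.2.** For every $L\ge1$ and $\sigma\in(0,1]$, there is a clock with

$$|s_k-a|\le\sigma R^k\quad(0\le k\le L),\qquad\text{where } a=\frac{\sigma^{\omega_p}}{4(L+1)^3}.$$

We fix such a clock for

$$L=\left\lceil\frac{\log(4T+4)}\zeta\right\rceil,\qquad\sigma=\frac{R-1}{16R^2\sqrt{TL}}.$$

We also set $\xi=\min\{1/2,(C-1)/(C+1)\}$ and

$$D=\lceil\log_2(1/\sigma)\rceil,\qquad\alpha=\frac1{4L},\qquad b=\frac1{2L(D+2)},\qquad\Delta=\frac{\xi\alpha ab}{2L^2(L+1)}.$$

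Then $\Delta\le b$. Since $L,D\asymp\log T$,

$$\Delta^2\gtrsim\sigma^{2\omega_p}(\log T)^{-18}\gtrsim T^{-\omega_p}(\log T)^{-19}.\tag{2}$$

**Offsets.** Each copy adds an offset to the mean outcome. Let $\mathcal V$ consist of the $L+1$ zeros of $x\mapsto\mathsf T_{L+1}(x/b)$, where $\mathsf T_k$ is the Chebyshev polynomial of the first kind. Let $\lambda$ be the uniform distribution on $\mathcal V$. The Lagrange basis polynomials for these nodes are

$$\ell_v(x)=\frac1{L+1}\Big(1+2\sum_{k=1}^L\mathsf T_k(v/b)\,\mathsf T_k(x/b)\Big).$$

Since $|\mathsf T_k'|\le k^2$ on $[-1,1]$, we have $|\ell_v'|\le2L^2/b$ on $[-b,b]$. Define

$$w(v)=\frac{(L+1)\{\ell_v(-\Delta)-\ell_v(0)\}}{\xi\alpha a}.$$

Then $|w|\le1$ and $\sum_vw(v)=0$. For every polynomial $F$ of degree at most $L$, interpolating $x\mapsto F(\Delta+x)$ gives

$$\xi\alpha a\sum_v\lambda(v)w(v)F(\Delta+v)=F(0)-F(\Delta).\tag{3}$$

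**Nested chains.** We recursively define state spaces $\mathcal H_j$, transition matrices $P_j$, distributions $d_j$ and $\nu_j$, and functions $r_j$. Level $0$ has a single state, with $r_0=0$. Given level $j$, let

$$\mathcal H_{j+1}=\{*\}\cup(\mathcal C\times\mathcal V\times\mathcal H_j),\qquad r_{j+1}(*)=0,\qquad r_{j+1}(i,v,h)=v+r_j(h).$$

Writing $\delta_*$ for the point mass at $*$, set

$$d_{j+1}=(1-\alpha)\delta_*+\alpha\,\mu\otimes\lambda\otimes d_j,$$

$$\nu_{j+1}=\big(1-\xi\alpha\|g\|_{L^1(\mu)}\big)d_{j+1}+\xi\alpha\,(|g|\mu)\otimes\lambda\otimes\nu_j.$$

Let $Q$ equal $\rho K\otimes\mathrm{Id}\otimes P_j$ on triples, with zero row and column at $*$. Put $\kappa=\mathbf 1-Q\mathbf 1$, and let $m$ be the probability distribution proportional to $\kappa\,d_{j+1}$. Finally, define

$$P_{j+1}(s,s')=Q(s,s')+\kappa(s)m(s').\tag{4}$$

We call a transition through the second term a *renewal*, and the periods between renewals *spells*. During a spell away from $*$, the offset is fixed and the last coordinate runs the level-$j$ chain independently of the clock. On triples, $\kappa$ depends only on the clock coordinate.

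**The two instances.** Both instances have state space $\mathcal H_{D+1}$ and move according to $P_{D+1}$ when $W_t=1$.

- In $I_0$, the action $W_t=0$ draws $H_{t+1}$ from $\nu_{D+1}$, and $Y_t$ has mean $r_{D+1}(H_t)$.
- In $I_1$, the action $W_t=0$ draws $H_{t+1}$ from
$$\tilde\nu=\nu_{D+1}+\xi\alpha\,(g\mu)\otimes(w\lambda)\otimes\nu_D,$$
and $Y_t$ has mean $\Delta+r_{D+1}(H_t)$.

Outcomes are generated as in (C2). Their means are at most $(D+2)b=1/(2L)$ in absolute value.

**Lemma 3.3.** Both instances belong to $\mathcal I_p$, and $V(I_1)-V(I_0)=\Delta$.

The next lemma says that the outer chain is close to the copies it contains.

**Lemma 3.4.** Consider the law of $(r_j(H_1),\dots,r_j(H_L))$ for the chain $P_j$ started from $\nu_j$. The laws for $j=D$ and $j=D+1$ are within total variation $\sigma$.

Together with (3), this gives the cancellation we need.

**Lemma 3.5.** Let $k\le L$. Draw $H_1$ from the restart distribution of the instance, and let the next $k-1$ transitions be treated. The Kullback–Leibler divergence of the law of $(Y_1,\dots,Y_k)$ under $I_1$ from its law under $I_0$ is at most $32\sigma^2R^{2k+2}/(R-1)^2$.

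**Conclusion.** Extend the stationary trajectory into the past, and let $\tau\le0$ be the last nonpositive time with $W_\tau=0$. Reveal all actions, as well as $Y_{\tau+1},\dots,Y_T$. This can only increase total variation. The actions have the same law in both instances.

Cut $\{\tau+1,\dots,T\}$ into blocks after each control action. Given the actions, the outcomes in different blocks are independent, and each block is of the form in Lemma 3.5.

If some block is longer than $L$, there are $L$ consecutive treatments among the times $1-L,\dots,T$. This has probability at most $(T+1)q^L\le1/4$.

A block of length $k$ ends at one of the times $1,\dots,T$ and begins with $k-1$ treatments. The expected number of such blocks is therefore at most $Tq^{k-1}$. The expected total divergence from blocks of length at most $L$ is then at most

$$\sum_{k=1}^LTq^{k-1}\,\frac{32\sigma^2R^{2k+2}}{(R-1)^2}=\frac{32\,TL\sigma^2R^4}{(R-1)^2}=\frac18.$$

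By Pinsker's and Jensen's inequalities, the two data distributions are within total variation $1/4+\sqrt{1/16}=1/2$. The theorem follows from Lemma 3.3 and (2). ∎

### 3.2 Comparison with Non-Reversible Bounds

The case $p=1$ of Theorem 3.1 shows that reversibility and (C1) together do not improve on $\beta$. The next result shows that overlap without reversibility does not improve on it either. This answers the question of Hu and Wager with no logarithmic loss.

**Theorem 3.6.** For the same policies and any $C>1$, let $\mathcal I'$ be the set of instances satisfying Assumption 1, (C2), and $C^{-1}d^{\pi_0}\le d^\pi\le C\,d^{\pi_0}$. Then

$$\inf_{\widehat V}\sup_{I\in\mathcal I'}\mathbb E^I\big[(\widehat V-V(I))^2\big]\gtrsim T^{-\beta}.$$

The proof modifies the counter used by Hu and Wager. The counter advances regardless of the action, which ensures overlap, and the control action instead erases a hidden sign.

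## 4 Discussion

Under reversibility, the order of distributional overlap determines the power of the mixing time in the exponent of the sample complexity. That power cannot be brought below $1/2$, even when the two stationary distributions agree to within one percent at every state.

The direction of the relevant ratio has a simple explanation. With observed states, one reweights states, which requires $d^\pi/d^{\pi_0}$ to be moderate. With hidden states, one extrapolates the relaxation from $d^{\pi_0}$ towards $d^\pi$. This requires the starting point to be close to equilibrium, which is a condition on $d^{\pi_0}/d^\pi$.

Several questions remain. We have not optimized the logarithmic factors, and the estimator needs valid values of $t_0$ and $p$. Like the lower bound of Hu and Wager, ours concerns a worst-case pair of policies and state spaces that grow with $T$. Finally, each action in the instances of Section 3.1 has a reversible transition matrix, but their mixture under $\pi_0$ need not be reversible. We do not determine the effect of requiring this as well.

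---

# Supplemental Materials

We use the following standard estimate twice. Let $\gamma\in[1/2,1]$, and consider the sector $\{0<|z|<\ell,\ |\arg z|<\pi/(2\gamma)\}$. Suppose $v$ is subharmonic there, continuous up to the boundary, at most $1$, and zero on the two straight sides. Then

$$v(z)\le\frac4\pi\operatorname{Re}\arctan\{(z/\ell)^\gamma\}\le\frac4\pi(|z|/\ell)^\gamma.\tag{S1}$$

This follows from the maximum principle, since the middle expression is the harmonic measure of the circular arc. Note that the function $U$ of Definition 1 is subharmonic on all of $\{|z|<R\}$.

## A Proof of Remaining Results

### A.1 Proof of Proposition 2.3

Let $\phi=\arcsin\eta$ and $\Sigma=\{w:|\arg w|\le\phi\}\cup\{0\}$. We first show that

$$\{e^{-w}:w\in\Sigma\}\subseteq\Lambda_p\subseteq1-\Sigma.\tag{S2}$$

Both inclusions are clear for $\eta=1$, so suppose $\eta<1$. For $x+iy\in E_u$, the Cauchy–Schwarz inequality and $\sinh(\eta u)\le\eta\sinh u$ give

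$$x\sin\phi+|y|\cos\phi\le\frac{\sqrt{\eta^2+\sinh^2(\eta u)}}{\cosh u}\le\sin\phi.$$

Together with $x\le1$, this proves the second inclusion.

For the first, let $G$ be standard normal and let $u,\theta$ be real. Then

$$\frac{\mathbb E\cosh(\eta uG+i\theta G)}{\mathbb E\cosh(uG)}=e^{-w},\qquad w=\frac{(1-\eta^2)u^2+\theta^2}2-i\eta u\theta.$$

The left side is a weighted average of points of $\Lambda_p$, so it lies in $\Lambda_p$ by Lemma 2.1. As $(u,\theta)$ varies, $w$ covers $\Sigma$. This proves (S2).

**Part (a).** For $p=1$, we have $U(z)=\log(|z|/\rho)/\log(R/\rho)$ outside $\rho\Lambda_1$, so $\omega_1=\beta$. For $p\ge2$, the set $\Lambda_p$ does not depend on $p$.

For $1\le p<p'\le2$, we have $\Lambda_{p'}\subseteq\Lambda_p$ by (1), and the inclusion is strict by (S2). By convexity, some boundary point of $\Lambda_p$ lies outside $\Lambda_{p'}$. The strong maximum principle then gives $\omega_{p'}>\omega_p$.

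**Part (b).** Note that $\gamma_p(\pi-\phi)=\pi/2$. On the part of the disk outside the wedge $\rho-\Sigma$, the function $\operatorname{Re}[\{(z-\rho)/(R+\rho)\}^{\gamma_p}]$ is harmonic. It vanishes on the sides of the wedge and is at most $1$ on the circle. By (S2), $U$ is harmonic on the same region, so $U$ dominates this function. Setting $z=1$ gives the lower bound.

For the upper bound, apply (S1) to $v(z)=U(\rho e^z)$ with $\ell=\log(R/\rho)$ and $\gamma=\gamma_p$. By (S2), $v$ vanishes on the sides of the sector. At $z=1/t_0$, we have $v(z)=\omega_p$ and $z/\ell=\beta$.

**Part (c).** The differential

$$\frac{dz}{\sqrt{(z^2-\rho^2)(R^4-\rho^2z^2)}}$$

is single-valued and holomorphic on $\{|z|<R\}\setminus[-\rho,\rho]$. It is purely imaginary along the slit. It is also purely imaginary along the circle, where the radicand equals $z^2|z^2-\rho^2|^2$.

The real part of its primitive from $\rho$ is therefore single-valued, harmonic, zero on the slit and constant on the circle. Hence $\omega_2$ is the ratio of its integrals over $[\rho,1]$ and $[\rho,R]$. Substituting $z=Re^{-x/2}$ gives the formula. ∎

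### A.2 Proof of Theorem 3.6

Let $L=\lceil\log(2T)/(\zeta+2/t_0)\rceil$ and $\xi=\min\{1/2,1-1/C\}$. The hidden state consists of a counter $J_t\in\{0,\dots,L+1\}$ and a sign $Z_t\in\{-1,1\}$, which evolve as follows.

- With probability $1-\rho$, regardless of the action, the counter resets to $0$ and a fresh sign with mean $\xi$ is drawn.
- Otherwise, the counter moves to $\min\{J_t+1,L+1\}$. The sign is kept if $W_t=1$, and is replaced by a fair sign if $W_t=0$.

The resets give Assumption 1. Under both policies, the counter has the same stationary law and $\mathbb E[Z_t\mid J_t]\in[0,\xi]$. The stationary ratio therefore lies in $[1-\xi,1/(1-\xi)]\subseteq[1/C,C]$.

In $I_0$, all outcomes are independent fair signs. In $I_1$, we set $Y_t=Z_t$ when $J_t=L$, and use a fair sign otherwise. The values differ by $\xi(1-\rho)\rho^L\gtrsim T^{-\beta/2}$.

Reveal the whole action sequence $W$, including its past. Under $I_1$, given $W$ and the counter path, the outcomes are independent with means

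$$\xi\,1\{J_t=L\}\prod_{s=t-L}^{t-1}W_s.$$

The event $\{J_t=L\}$ has probability at most $\rho^L$, and is independent of $W$ and the outcomes before time $t-L$ taken together. Given the counter path, at most one of the outcomes at times $t-L,\dots,t-1$ is biased. Their likelihood relative to fair signs is thus at least $1-\xi$, and it equals $1$ when $J_t=L$. Bayes' rule gives

$$\mathbb P[J_t=L\mid W,Y_1,\dots,Y_{t-1}]\le\frac{\rho^L}{1-\xi}.$$

A sign with mean $x$ has divergence at most $x^2$ from a fair sign. By the chain rule, the divergence of $I_1$ from $I_0$ is at most

$$Tq^L\rho^{2L}\frac{\xi^2}{(1-\xi)^2}\le\frac12.$$

Pinsker's inequality bounds the total variation by $1/2$, and Le Cam's method completes the proof. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2.1

The case $\eta=0$ is clear, so let $\eta>0$. Define $c$ on $[1,\infty)$ by $c(\cosh^2u)=\cosh^2(\eta u)$. Its derivative is $\eta\sinh(2\eta u)/\sinh(2u)$. This is nonincreasing in $u$, because $x\coth x$ is increasing. Hence $c$ is concave.

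Put $\tau=1/\cosh^2u$. The squared semi-axes of $E_u$ are $\tau c(1/\tau)$ and $\tau c(1/\tau)-\tau$, and both are concave in $\tau\in(0,1]$. Let $M(\tau)$ be the diagonal matrix with these two entries.

A vector $z\in\mathbb R^2$ lies in $E_u$ exactly when $zz^\top\preceq M(\tau)$. In the semidefinite order, the left side is convex in $z$ and the right side is concave in $\tau$. The set of such pairs $(z,\tau)$ is therefore convex. So is the closure of its projection, which is $\Lambda_p$. ∎

### B.2 Proof of Lemma 2.4

Let $Z_t$ be the $t$-th summand of $\widehat V_k$, and let $\mathcal F_t$ be the full history up to and including $S_t$. The importance weights change the policy at times $t,\dots,t+k$ to $\pi$. Hence

$$\mathbb E[Z_t\mid\mathcal F_t]=(P^kr)(S_t),\qquad\mathbb E|Z_t|\le1,\qquad\mathbb E[Z_t^2]\le R^{2k+2}.$$

This gives the mean, and bounds the covariances at lags $j\le k$ by $R^{2k+2}$.

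For $j>k$, the variable $Z_t$ is $\mathcal F_{t+k+1}$-measurable, and

$$\mathbb E[Z_{t+j}\mid\mathcal F_{t+k+1}]=\big((P^{\pi_0})^{j-k-1}P^kr\big)(S_{t+k+1}).$$

By Assumption 1 and $|r|\le1$, this is within $2\rho^{j-k-1}$ of its mean. The covariance at lag $j$ is thus at most $2\rho^{j-k-1}$ in absolute value. Summing over lags proves the claim. ∎

### B.3 Proof of Lemma 2.5

We restrict $P$ to the support of $d$, which is closed under $P$. All norms are taken with respect to $d$.

By reversibility, $P$ is self-adjoint on $L^2$. If $x$ is a mean-zero eigenfunction, then $xd$ is a left eigenvector of total mass zero. By Assumption 1, its eigenvalue lies in $[-\rho,\rho]$. Every $z\in\Gamma_\delta$ is at distance at least $\delta$ from $[-\rho,\rho]\cup\{1\}$, so

$$\|(z-P)^{-1}\|_{2\to2}\le1/\delta.\tag{S3}$$

To obtain an $L^p$ bound, write $P=A+N$ with $A(s,s')=\min\{P(s,s'),d(s')\}$. Both parts are nonnegative and satisfy detailed balance with respect to $d$. We have $\|A\|_{1\to\infty}\le1$. The row sums of $N$ are $\|P(s,\cdot)-d\|_{\rm TV}\le\rho$.

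Let $x$ be a complex function with $\|x\|_p=1$. Put $x^*=|x|^{p-2}\bar x$, with $x^*=0$ where $x=0$. Then $\langle x,x^*\rangle_d=1$, and $x^*$ has norm one in the dual of $L^p$. By detailed balance,

$$\langle Nx,x^*\rangle_d=\frac12\sum_{s,s'}d(s)N(s,s')\big\{x(s)x^*(s')+x(s')x^*(s)\big\}.$$

The term in braces vanishes if $x(s)x(s')=0$. Otherwise, write $x(s)/x(s')=e^{2u/p+i\theta}$. The term then equals

$$\big(|x(s)|^p+|x(s')|^p\big)\,\frac{\cosh(\eta u+i\theta)}{\cosh u}.$$

Thus $\langle Nx,x^*\rangle_d$ is a nonnegative combination of points of $\Lambda_p$, with total weight at most $\sum_sd(s)|x(s)|^p(N\mathbf 1)(s)\le\rho$. Since $\Lambda_p$ is convex and contains $0$, this combination lies in $\rho\Lambda_p$.

For $z\in\Gamma_\delta$, it follows that

$$\|(z-N)x\|_p\ge|z-\langle Nx,x^*\rangle_d|\ge\delta,$$

and so $\|(z-N)^{-1}\|_{p\to p}\le1/\delta$. Now use the identity

$$(z-P)^{-1}=(z-N)^{-1}+(z-P)^{-1}A(z-N)^{-1}.$$

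Since $\|A\|_{p\to2}\le1$ and $\|\cdot\|_p\le\|\cdot\|_2$, the bound (S3) gives $\|(z-P)^{-1}\|_{p\to p}\le2/\delta^2$.

The curve $\Gamma_\delta$ is convex and lies in the unit disk, so its length is at most $2\pi$. It encloses every eigenvalue of $P$ except the simple eigenvalue $1$. Writing $\Pi$ for the projection onto constants, we get

$$\|f(P)-\Pi\|_{p\to p}=\left\|\frac1{2\pi i}\oint_{\Gamma_\delta}f(z)(z-P)^{-1}dz\right\|_{p\to p}\le2\delta^{-2}\max_{\Gamma_\delta}|f|.$$

Finally, $\langle g,f(P)r\rangle_d-V=\langle(f(P)-\Pi)g,r\rangle_d$, where $\|g\|_p\le C$ and $|r|\le1$. ∎

### B.4 Proof of Lemma 2.6

The set $\rho\Lambda_p$ is convex and contains $\pm\rho$. Each of its points is therefore the endpoint of a segment of length $\rho$ within the set. Apply (S1) around such a point, with this segment as the slit, $\gamma=1/2$ and $\ell=\min\{\rho,R-\rho\}$. This gives

$$U(z)\lesssim\operatorname{dist}(z,\rho\Lambda_p)^{1/2}.\tag{S4}$$

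The domain $\{|z|<R\}\setminus\rho\Lambda_p$ is doubly connected. It thus admits a conformal map $\Phi$ onto an annulus $\{1<|w|<e^M\}$, with $|\Phi|=e^{MU}$. Let $n=\lceil\log T/(2M)\rceil$. By (S4) and the choice of $\delta$, we have $|\Phi|^n\lesssim1$ on $\Gamma_{2\delta}$.

Take $T$ large enough that $2\delta\le(1-\rho)/2$. For $|z|<R$, define

$$F(z)=\frac1{2\pi i}\oint_{|w|=R'}\frac{\Phi(w)^n}{w-z}\,dw,\qquad\max\{1,|z|\}<R'<R.$$

This does not depend on $R'$, and it is analytic in $z$. Let $\Psi(z)$ be the same integral taken over $\Gamma_{2\delta}$. By Cauchy's formula, $F=\Psi$ inside $\Gamma_{2\delta}$ and $F=\Phi^n+\Psi$ outside it.

We have $|\Psi|\lesssim1/\delta$ on $\Gamma_\delta$, and $|\Psi|\lesssim1$ on $\{|z|\ge1\}$. Consequently,

$$\max_{\Gamma_\delta}|F|\lesssim1/\delta,\qquad|F(1)|\gtrsim T^{\omega_p/2},\qquad\sup_{|z|<R}|F|\lesssim\sqrt T.$$

By Cauchy's estimates, the $k$-th Taylor coefficient of $F/F(1)$ is $\lesssim T^{(1-\omega_p)/2}R^{-k}$ in modulus. Since $R^{-L}\le T^{-1/2}$, the coefficients beyond degree $L$ have absolute sum $\lesssim T^{-\omega_p/2}$.

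Remove those coefficients and add their sum to the constant term. This preserves the value at $1$, and changes the function on the unit disk by $\lesssim T^{-\omega_p/2}$. Then replace each coefficient by its real part. Because $\Gamma_\delta$ is symmetric under conjugation, the resulting polynomial has all the stated properties. ∎

### B.5 Proof of Lemma 3.2

For a real polynomial $F$ of degree at most $L$, let $\mathcal N(F)$ be the supremum of $|\langle g,F(K)\mathbf 1\rangle_\mu|$ over all clocks. We first show that

$$\max_{\Lambda_p}|F|\le4(L+1)^3\,\mathcal N(F).\tag{S5}$$

The one-state clock with $K=1$ gives $|F(1)|\le\mathcal N(F)$. Write $F(z)=F(1)-(1-z)G(z)$, where $\deg G<L$.

Fix $u\ge0$. If $p>2$, take $u=0$, which suffices because then $\Lambda_p=E_0$. On $\{0,\dots,L\}$, consider the birth–death matrix

$$K(j,j-1)=\frac{e^u}{2\cosh u}\quad(j\ge1),\qquad K\big(j,\min\{j+1,L\}\big)=\frac{e^{-u}}{2\cosh u}.$$

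It is reversible with respect to $\mu(j)=e^{-2uj}/Z$, where $1\le Z\le L+1$. Mass is lost only at state $0$. Writing $\mathbf 1_j$ for the indicator of state $j$, we have $\mathbf 1-K\mathbf 1=\{e^u/(2\cosh u)\}\mathbf 1_0$, and the factor in braces is at least $1/2$. Hence, whenever $\|g\|_{L^p(\mu)}\le1$,

$$|\langle g,G(K)\mathbf 1_0\rangle_\mu|\le2\{|F(1)|+\mathcal N(F)\}\le4\,\mathcal N(F).\tag{S6}$$

Put $x_j=e^{uj}\mathbf 1_j$ and $x_{-1}=0$. Then $2\cosh(u)Kx_j=x_{j+1}+x_{j-1}$ for $0\le j<L$. This is the recursion of the Chebyshev polynomials $\mathsf U_j$ of the second kind, so $\mathsf U_j(\cosh(u)K)\mathbf 1_0=x_j$. Expanding $G(z)=\sum_{j<L}c_j\mathsf U_j(z\cosh u)$ therefore gives $G(K)\mathbf 1_0=\sum_jc_jx_j$.

The function $g=e^{2uj/p}\mathbf 1_j$ has $L^p(\mu)$ norm at most one. Substituting it into (S6) yields

$$|c_j|e^{\eta uj}\le4(L+1)\,\mathcal N(F).$$

Since $\mathsf U_j(\cosh w)=\sum_{l=0}^je^{(j-2l)w}$, we have $|\mathsf U_j(z\cosh u)|\le(j+1)e^{\eta uj}$ for $z\in E_u$. Thus $|G|\le2L(L+1)^2\mathcal N(F)$ on $E_u$. Using $|1-z|\le2$, we get $|F|\le\{1+4L(L+1)^2\}\mathcal N(F)$ there. This proves (S5).

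We now apply duality. Let $\mathcal A\subset\mathbb R^{L+1}$ be the set of profiles $(s_0,\dots,s_L)$. It is bounded and symmetric. It is also convex, because the disjoint union of two clocks, with $\mu$ a mixture of their distributions, is again a clock. Let $\mathcal B=\{e:|e_k|\le\sigma R^k/2\text{ for all }k\}$.

Suppose that $(a,\dots,a)\notin\overline{\mathcal A}+\mathcal B$. A separating hyperplane then gives a real polynomial $f(z)=\sum_{k\le L}f_kz^k$ with

$$af(1)>\mathcal N\big(f(\rho\,\cdot)\big)+\frac\sigma2\sum_k|f_k|R^k\ge\frac{M_0+\sigma M_1}{4(L+1)^3},$$

where $M_0=\max_{\rho\Lambda_p}|f|$ and $M_1=\max_{|z|=R}|f|$. The last step uses (S5).

On the other hand, $\log|f|$ is subharmonic, so $|f(1)|\le M_0^{1-\omega_p}M_1^{\omega_p}$. Therefore

$$\sigma^{\omega_p}|f(1)|\le M_0^{1-\omega_p}(\sigma M_1)^{\omega_p}\le M_0+\sigma M_1.$$

By the definition of $a$, this is a contradiction. Hence $(a,\dots,a)\in\overline{\mathcal A}+\mathcal B\subseteq\mathcal A+2\mathcal B$, which is the claim. ∎

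### B.6 Proof of Lemma 3.3

By induction, $Q$ satisfies detailed balance with respect to $d_{j+1}$. The second term of (4) does too, because $m\propto\kappa\,d_{j+1}$. Thus $P_{D+1}$ is reversible with respect to $d_{D+1}$.

Since $\kappa\ge1-\rho$, every row of $P_{D+1}$ dominates $(1-\rho)m$, so $P_{D+1}$ contracts total variation by a factor $\rho$. The control action has identical rows, so the behavior chain contracts as well. In both instances $d^\pi=d_{D+1}$, and hence the values differ by $\Delta$.

It remains to check overlap. The definition of $\nu_{j+1}$ gives

$$\|\nu_{j+1}/d_{j+1}\|_{L^p(d_{j+1})}\le1+\xi\,\|\nu_j/d_j\|_{L^p(d_j)},$$

so all of these norms are at most $1/(1-\xi)$.

Because $|w|\le1$ and $\sum_vw(v)=0$, the measure $\tilde\nu$ is a probability distribution. For both $\nu\in\{\nu_{D+1},\tilde\nu\}$,

$$\nu/d^\pi\ge1-\xi\ge1/C,\qquad\|\nu/d^\pi\|_{L^p(d^\pi)}\le1+\frac{2\xi}{1-\xi}\le C.$$

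Conditioning on the time since the last control action, and using reversibility, we find

$$d^{\pi_0}/d^\pi=(1-q)\sum_{k\ge0}q^kP_{D+1}^k(\nu/d^\pi).$$

The operator $P_{D+1}$ preserves pointwise lower bounds and contracts $L^p(d^\pi)$. This proves Assumption 3 and (C1). ∎

### B.7 Proof of Lemma 3.4

Compare the laws of the length-$L$ sequences of $r$-values at levels $j$ and $j+1$ in two cases: both chains start from their $d$-distributions, or both start from their $\nu$-distributions. Let $\tau_j$ be the larger of the two total variation distances. Then $\tau_0\le1$.

At any level $j\ge1$, define the *outer process* to consist of the renewal times, the visits to $*$, and the coordinates $(i,v)$. For a start from $\nu_j$, it also records which of the two mixture components was drawn. The law of the outer process does not depend on $j$.

Given the outer process, the last coordinates in different spells away from $*$ are independent runs of $P_{j-1}$. Each run starts from $d_{j-1}$, except that the first starts from $\nu_{j-1}$ if the second mixture component was drawn.

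Couple levels $j$ and $j+1$ so that they share the outer process. Within each spell away from $*$, couple the inner sequences of $r$-values optimally. Each such coupling fails with probability at most $\tau_{j-1}$.

The first spell is away from $*$ with probability at most $2\alpha$. Each renewal leads away from $*$ with probability at most $\alpha/(1-\alpha)\le2\alpha$. The expected number of such spells within $L$ steps is thus at most $2\alpha L=1/2$. Hence $\tau_j\le\tau_{j-1}/2$, and $\tau_D\le2^{-D}\le\sigma$. ∎

### B.8 Proof of Lemma 3.5

Fix $y\in\{-1,1\}^k$. Let $2^{-k}G_0$ and $2^{-k}G_1$ be its probabilities under $I_0$ and $I_1$. For the chain $P_j$ started from $\nu_j$, define

$$F_j(x)=\mathbb E\prod_{t=1}^k\big\{1+y_t\big(x+r_j(H_t)\big)\big\}.$$

This is a polynomial of degree at most $L$, and $G_0=F_{D+1}(0)$. Every product used below has at most $L$ factors, each within $1/(2L)$ of $1$, and so lies in $[1/2,2]$.

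By the definition of $\tilde\nu$,

$$G_1=F_{D+1}(\Delta)+\xi\alpha\sum_v\lambda(v)w(v)\sum_i\mu(i)g(i)\,\Theta(i,v).$$

Here $\Theta(i,v)$ is the expectation of the product at level $D+1$ with $x=\Delta$, when the chain starts from $(i,v,h)$ with $h\sim\nu_D$.

Let $J$ be the length of the first spell, so that $\mathbb P_i[J>l]=((\rho K)^l\mathbf 1)(i)$. The inner chain is independent of the clock, and the state after a renewal has law $m$. Given $J$ and $v$, the expected product therefore does not depend on $i$. On $\{J\ge k\}$, it equals $F_D(\Delta+v)$. On $\{J=l\}$ with $l<k$, call it $\Theta_l(v)\in[1/2,2]$. Then

$$\sum_i\mu(i)g(i)\,\Theta(i,v)=s_{k-1}F_D(\Delta+v)+\sum_{l=1}^{k-1}(s_{l-1}-s_l)\,\Theta_l(v).$$

By Lemma 3.2, the right side differs from $aF_D(\Delta+v)$ by at most $4\sigma\sum_{l<k}R^l\le4\sigma R^k/(R-1)$. Applying (3) to $F_D$ gives

$$G_1-G_0=(F_{D+1}-F_D)(\Delta)-(F_{D+1}-F_D)(0)+e,\qquad|e|\le\frac{4\sigma R^k}{R-1}.$$

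By Lemma 3.4, each of the first two terms is at most $2\sigma$ in absolute value. Hence $|G_1-G_0|\le4\sigma R^{k+1}/(R-1)$.

Finally, the Kullback–Leibler divergence is at most the $\chi^2$-divergence. Since $G_0\ge1/2$, the latter satisfies

$$\sum_y2^{-k}\frac{(G_1-G_0)^2}{G_0}\le\frac{32\sigma^2R^{2k+2}}{(R-1)^2}.$$

This proves the lemma. ∎
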